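# A Short Proof of Global Convergence for Active Set Strategies with a Full Step Dropping Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Byrd and Shultz on active set methods for minimizing a continuously differentiable function subject to linear inequalities. These methods never drop a constraint directly after adding one. Subject to that restriction, they must drop one when an estimated multiplier is negative near a stationary point that has a negative multiplier. Under the original assumptions on the directions, the multiplier estimates and the backtracking linesearch, every cluster point with linearly independent active constraints is a Kuhn-Tucker point. The proof shows that the steps tend to zero and then applies one lemma twice, first for the existence of the multipliers and then for their signs.

## 1. Introduction

An active set method for linearly constrained minimization holds a working set of constraints as equalities. The set grows when a step runs into a new constraint, and it shrinks when a multiplier estimate suggests that a constraint should be released. The rule for releasing constraints decides whether the method converges. Wolfe [7] showed that a method which may drop at every iteration can zigzag to a point that is not a Kuhn-Tucker point. Safeguards were proposed by Zoutendijk [8] and Fletcher [4], among others.

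Byrd and Shultz [2] found that a very mild safeguard is enough: a step that adds a constraint must not be followed by a drop. Their main result, Theorem 1 of [2], applies to a general class of linesearch methods and to any continuously differentiable objective. It asserts the Kuhn-Tucker conditions at each cluster point where the active constraints are linearly independent. Their proof selects a largest working set recurring near the cluster point. It then follows several iterates to show that one drop would force two additions, with a separate estimate to prevent the dropped constraint from returning at once.

Our purpose is to prove the same theorem more simply. The observation behind the proof is that two apparently different events give the same information near a cluster point $x_*$. One is a step that adds no constraint. The other is a step whose direction is not downhill for $\nabla f(x_*)$. In both cases $\nabla f(x_*)$ must lie in the span of the current working set. If a constraint with a negative multiplier is dropped, one of these events occurs within a bounded number of steps, while that constraint is still absent. This contradicts the uniqueness of the multipliers. No largest working set is selected, and additions are not counted against drops.

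Section 2 states the method and contains the whole proof. Section 3 compares it with earlier arguments and identifies what is borrowed from them.

## 2. Global Convergence of Full Step Dropping Rules

The problem is

$$\min f(x)\quad\text{subject to}\quad a_i^Tx\le b_i,\qquad i=1,\dots,m,$$

where $f\in C^1(R^n)$. Let $x_*$ be feasible, with active set $I=\{i: a_i^Tx_*=b_i\}$. The point $x_*$ is *stationary* if

$$\nabla f(x_*)+\sum_{h\in I}\lambda_*^{(h)}a_h=0 \tag{2.1}$$

for some $\lambda_*\in R^m$ that vanishes outside $I$. It is a *Kuhn-Tucker point* if (2.1) holds with $\lambda_*\ge0$. When the $a_h$, $h\in I$, are linearly independent, there is at most one such $\lambda_*$.

We write the algorithm of [2] with index sets. At iteration $k$ the working set is $V_k$ before the decision to drop and $W_k$ after it.

**Algorithm 1.**

0) Choose a feasible $x_1$ and a linearly independent set $V_1$ of constraints active there. Set $k=1$.

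1) Compute a multiplier estimate $\lambda_k\in R^m$ that vanishes outside $V_k$. If the dropping rule calls for a drop, choose $i$ with $\lambda_k^{(i)}<0$ and put $W_k=V_k\setminus\{i\}$. Otherwise put $W_k=V_k$.

2) Choose a direction $d_k$ with $a_h^Td_k=0$ for all $h\in W_k$.

3) Find by backtracking an $\alpha_k\in[0,1]$ and a feasible point $x_{k+1}=x_k+\alpha_kd_k$. If the step hits constraints outside $W_k$, add one or more of them to $W_k$ to form $V_{k+1}$. Otherwise put $V_{k+1}=W_k$.

4) Unless the method stops, increase $k$ by one and return to 1).

A constraint $i$ hit by step $k$ is active at $x_{k+1}$ and satisfies $a_i^Td_k\ge0$. Steps of length zero are allowed. All members of $V_k$ and $W_k$ are active at $x_k$. We consider infinite runs, and write

$$g_k=\nabla f(x_k),\qquad s_k=x_{k+1}-x_k .$$

Let $P_k$ be the orthogonal projector onto $\{d: a_h^Td=0\text{ for all }h\in W_k\}$. Thus $P_kv=0$ exactly when $v$ is a linear combination of the $a_h$, $h\in W_k$.

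**Assumptions.** There are constants $\mu,\eta,\rho>0$ and $\gamma\in(0,1)$ for which the following hold.

1. $g_k^Td_k\le-\mu\|P_kg_k\|\,\|d_k\|$.

2. Along any subsequence, $P_kg_k\to0$ if and only if $d_k\to0$.

3. If, along a subsequence, $x_k\to x_*$ and $\nabla f(x_*)\in\operatorname{span}\{a_h:h\in V_k\}$, then $\lambda_k\to\lambda_*$ along it. (We use this only when the active constraints at $x_*$ are linearly independent.)

4. A constraint $i$ dropped at $x_k$ satisfies $\lambda_k^{(i)}\le\eta\min_h\lambda_k^{(h)}$.

5. The test
$$f(x_k+\beta d_k)-f(x_k)\le\gamma\beta\,g_k^Td_k \tag{2.2}$$
holds for $\beta=\alpha_k$. If the step adds no constraint and $\alpha_k<1$, then (2.2) fails for some $\beta\in(0,\alpha_k/\rho]$.

Assumptions 1–4 are those of [2], where $\|P_kg_k\|$ is written $\|Z_k^Tg_k\|$. Assumption 5 records what we need from the linesearch of [2], which starts at $1$ and makes each trial value at least $\rho$ times the preceding one. The failing value of $\beta$ is the last rejected trial. The test (2.2) has the usual sign, which is the one used in the proofs of [2].

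**Full Step Dropping Rule Condition.**

> (a) A drop at $x_k$ is permitted only when $\lambda_k$ has a negative component and step $k-1$ added no constraint.
>
> (b) Each stationary point with a negative multiplier has a neighborhood in which every permitted drop is compulsory.

**Definition.** Step $k$ is *blocked* if it adds a constraint, and *free* otherwise.

In the two lemmas, $x_*$ is a cluster point of a sequence generated by Algorithm 1 under Assumptions 1–5, and $g_*=\nabla f(x_*)$. Neither lemma depends on the dropping rule.

**Lemma 1.** *The steps $s_k$ tend to zero.*

**Proof.** By Assumptions 1 and 5,

$$f(x_k)-f(x_{k+1})\ge\gamma\mu\|P_kg_k\|\,\|s_k\| .$$

So $f(x_k)$ is nonincreasing. It has the cluster value $f(x_*)$, hence it converges, and $\|P_kg_k\|\,\|s_k\|\to0$. If $\|s_k\|\ge\varepsilon>0$ along a subsequence, then $P_kg_k\to0$ along it, and so $d_k\to0$ by Assumption 2. This is impossible because $\|d_k\|\ge\|s_k\|$. ∎

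**Lemma 2.** *Let $x_k\to x_*$ along a subsequence in which each step is free or satisfies $g_*^Td_k\ge0$. Then $P_kg_*=0$ for all large $k$ in the subsequence.*

**Proof.** It suffices to show that $P_kg_k\to0$ along the subsequence. For then $P_kg_*\to0$, and there are only finitely many different projectors $P_k$.

Along the terms with $d_k=s_k$, this follows from Lemma 1 and Assumption 2. For the remaining terms, $d_k\ne0$ and $\alpha_k<1$, and there are points $y_k\to x_*$ with

$$\nabla f(y_k)^Td_k\ge\gamma\,g_k^Td_k .$$

Indeed, if $g_*^Td_k\ge0$, take $y_k=x_*$. Otherwise the step is free, and the mean value theorem applied to the failed test (2.2) gives such a $y_k$ with $\|y_k-x_k\|\le\|s_k\|/\rho$. By Assumption 1,

$$(1-\gamma)\mu\|P_kg_k\|\,\|d_k\|\le(\gamma-1)\,g_k^Td_k\le\|\nabla f(y_k)-g_k\|\,\|d_k\| .$$

Divide by $\|d_k\|$. Since $\nabla f(y_k)$ and $g_k$ both tend to $g_*$, we get $P_kg_k\to0$. ∎

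The theorem follows from two applications of Lemma 2.

**Theorem 1 (Byrd and Shultz).** *Let $f\in C^1(R^n)$, and let Algorithm 1 satisfy Assumptions 1–5 and the full step dropping rule condition. Then every cluster point $x_*$ of the iterates at which the active constraints are linearly independent is a Kuhn-Tucker point.*

**Proof.** The point $x_*$ is feasible. Let $I$ be its active set, so that $W_k\subseteq I$ whenever $x_k$ is close enough to $x_*$.

By (a), a blocked step $k$ gives $W_{k+1}\supsetneq W_k$. Hence among any $m+1$ consecutive steps at least one is free. By Lemma 1, shifting the indices of a subsequence by bounded amounts does not change its limit. So there is a subsequence of free steps $k$ with $x_k\to x_*$. From now on $k$ denotes a sufficiently large index in this subsequence.

Lemma 2 shows that $g_*$ is a combination of the $a_h$ with $h\in W_k\subseteq I$. So (2.1) has a solution $\lambda_*$. It is unique by linear independence, and it vanishes outside $W_k$.

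Suppose that $\lambda_*$ has a negative component. Since $V_{k+1}=W_k$ and $x_{k+1}\to x_*$, Assumption 3 gives $\lambda_{k+1}\to\lambda_*$. By (b), some constraint $i=i(k)$ is dropped at $x_{k+1}$. Assumption 4 keeps $\lambda_{k+1}^{(i)}$ below a fixed negative number, so $\lambda_*^{(i)}<0$.

Let $j=j(k)$ be the first step after $k$ that is free or adds $i$. Then $j\le k+m+1$, so $x_j\to x_*$. The steps strictly between $k$ and $j$ are blocked and do not add $i$, so (a) gives

$$W_k\setminus\{i\}\subseteq W_j\subseteq I\setminus\{i\}. \tag{2.3}$$

If step $j$ adds $i$, then $a_i^Td_j\ge0$, and (2.1) with the first inclusion gives

$$g_*^Td_j=-\lambda_*^{(i)}a_i^Td_j\ge0 .$$

Thus Lemma 2 applies to the steps $j(k)$. By the second inclusion, it yields a solution of (2.1) whose $i$th component is zero. This contradicts uniqueness, since $\lambda_*^{(i)}<0$. Therefore $\lambda_*\ge0$. ∎

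**Remark.** The same proof works if step 1) may drop several constraints at once, each satisfying Assumption 4, with all other hypotheses unchanged. Let $D$ be the set dropped at $x_{k+1}$, so that $\lambda_*^{(h)}<0$ for all $h\in D$. Let $j$ be the first step after $k$ that is free or has $D\subseteq V_{j+1}$. Then $W_k\setminus D\subseteq W_j\subseteq I$ and $D\not\subseteq W_j$. If $D\subseteq V_{j+1}$, step $j$ adds every member of $D\setminus W_j$, and so

$$g_*^Td_j=-\sum_{h\in D\setminus W_j}\lambda_*^{(h)}a_h^Td_j\ge0 .$$

Lemma 2 again gives a solution of (2.1) that omits a member of $D$, contradicting uniqueness.

## 3. Relation to Other Convergence Proofs

The only earlier proof of Theorem 1 in this generality that we know is the one in [2], and several of our ingredients come from it. These are the smallness of the steps, the growth of the working set under consecutive additions, and the use of (2.1) to relate $g_*^Td$ to $a_i^Td$ after a drop. The mean value argument for a rejected trial step also appears there, and is the standard analysis of Armijo's rule [1]. The simplification lies in three places.

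First, Byrd and Shultz call a working set deficient when its span misses $g_*$. They prove that steps near $x_*$ are small by treating deficient and non-deficient sets separately, with a radius and a uniform lower bound on the projected gradient. Lemma 1 obtains the conclusion for the whole sequence without these cases or constants.

Second, their proof contains two separate estimates. One shows that a step on a deficient set must be blocked. The other shows that the dropped constraint is not the next one added. In Lemma 2 these are a single inequality, with $y_k$ taken either on the rejected trial step or at $x_*$ itself.

Third, they reach each half of the Kuhn-Tucker conditions by contradicting the maximality of a recurring working set. For the signs, this requires tracking the iterates $x_k,\dots,x_{k+3}$ and exhibiting two additions after one drop. Here stationarity is read off directly from a free step, and the signs follow from the single index $j$ and the inclusions (2.3). The Remark needs no new idea because the number of additions between $k$ and $j$ is never compared with the number of drops.

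Among later work, the closest we know is that of Forsgren and Murray [5]. They give a relatively short convergence proof for a Newton-type active set method that can delete several constraints at once, and they obtain second-order necessary conditions. That is a stronger conclusion in a setting with second derivatives, so it does not contain Theorem 1. As we recall it, their method also forbids a deletion directly after an addition, and their analysis also uses the bound on consecutive additions. We claim no novelty for that bound or for multiple deletions, and we have not compared their proof with ours line by line.

The free-step case of Lemma 2 is in the spirit of the slope arguments of Du and Zhang [3] for Rosen's gradient projection method, which has a different dropping rule. Hager and Zhang [6] secure global convergence by another route, using a phase of gradient projection onto the whole polyhedron.

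Finally, the proof uses (b) only at iterates where the span of $V_k$ contains $g_*$. It therefore covers, as the original does, the rules discussed in [2] that also require the projected gradient to be below a fixed positive tolerance before a drop. We have not treated the other two theorems of [2], on the eventual constancy of the working set and on Fletcher's rule.
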